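# A SHORT PROOF OF THE LEARNABILITY OF LOCALLY TESTABLE LANGUAGES IN THE STRICT SENSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Membership in a k-Testable Language in the Strict Sense (k-TLSS) is decided by checking the beginning, the end and the length-k segments of a string against three finite lists. García, Vidal and Oncina showed that a deterministic automaton for the smallest k-TLSS containing a sample can be inferred in O(kn log m) time, for sample length n and m permitted segments. They also showed that this gives identification in the limit, from positive data when k is known and from complete data when it is not. We give a short, self-contained proof of all these assertions. It rests on one acceptance criterion, valid for finite and infinite samples alike. Applied to the sample, the criterion gives correctness. Applied to the target language, it gives both identification results.

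## 1. INTRODUCTION.

Positive examples do not suffice to identify an arbitrary regular language in the limit [4], but they do suffice for many smaller families [1]. A basic example is the family of **k-Testable Languages in the Strict Sense** (k-TLSS's) [8]. A language belonging to this family for some k is **Locally Testable in the Strict Sense** (LTLSS). García, Vidal and Oncina [3] associated an automaton A_k(R) with each positive sample R and established the following:

1. A_k(R) is deterministic and accepts the smallest k-TLSS containing R.
2. For known k, it identifies every k-TLSS from a positive presentation.
3. If k is raised as the data require, it identifies every LTLSS from a complete presentation.
4. It can be built in O(kn log m) time and stored in O(m|Σ|) space.

This paper proves the four statements for the same automaton, without using any lemma of [3] or any general learnability theorem.

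Informally, a window of width k is slid along each string, starting with only the first letter in view. Every window seen is one transition. Partly filled and full windows obey the same rule, so a run need not be divided into phases, and its acceptance condition can be compared directly with the definition of a k-TLSS. The ingredients are familiar. Section 7 credits them and says which steps of the earlier proofs are avoided.

## 2. STRICTLY TESTABLE SETS.

Let Σ be a finite alphabet, e the null string, and k ≥ 1. For x ∈ Σ\*, let i(x) and f(x) be the prefix and the suffix of x of length min(|x|, k−1), and let t(x) be the set of its segments of length k. For R ⊆ Σ\*, put

$$i(R)=\{i(x)\mid x\in R\},\qquad f(R)=\{f(x)\mid x\in R\},\qquad t(R)=\bigcup_{x\in R}t(x).$$

A **k-TLSS** is a language of the form

$$l(I,F,P)=\{x \mid i(x)\in I,\ \ f(x)\in F,\ \ t(x)\subseteq P\},\tag{2.1}$$

where I and F are sets of strings shorter than k, and P ⊆ Σ^k.

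This is the membership test used in the proofs of [3], with P the complement of their set T of forbidden segments. That paper also displays the expression (IΣ\* ∩ Σ\*F) − Σ\*TΣ\*, which agrees with (2.1) when I, F ⊆ Σ^{k−1}. When shorter strings occur, it has to be understood as (2.1). For instance, with R = {a} and k = 3 the literal expression gives {a, aa}, whereas the automaton of [3] accepts {a}.

## 3. THE SMALLEST k-TLSS CONTAINING A SET.

For any R ⊆ Σ\*, finite or infinite, let l_k(R) = l(i(R), f(R), t(R)).

**Theorem 3.1.** The language l_k(R) contains R and is contained in every k-TLSS that contains R.

**Proof.** By (2.1), R ⊆ l(I,F,P) says exactly that i(R) ⊆ I, f(R) ⊆ F and t(R) ⊆ P. Moreover, l is increasing in each argument. ■

## 4. THE INFERENCE ALGORITHM.

A **window** of x is a string f(u)a, where a is a letter and ua is a prefix of x. It equals ua if |ua| < k, and consists of the last k letters of ua otherwise. Hence:

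> The windows of x of length less than k are the non-null prefixes of i(x). Those of length k are the members of t(x). (4.1)

Let w(R) be the set of all windows of strings of R. The automaton **A_k(R)** has

- one transition (q, a, f(qa)) for each qa ∈ w(R);
- as states, e and the targets of these transitions;
- initial state e and set of final states f(R).

It is finite even if R is infinite, and it is deterministic because q and a determine f(qa). For finite R it is exactly the output of the k-TSSI algorithm of [3], whose two loops insert the two kinds of windows in (4.1).

Since

$$f(f(u)a)=f(ua),\tag{4.2}$$

the state reached after reading u can only be f(u). The automaton is therefore obtained by reading the sample and creating each transition when it is first needed.

```
Input:  k ≥ 1 and a finite sample R.
Output: A_k(R) = (Q, Σ, δ, e, Q_f).
Method:
  Q := {e};  δ := ∅;  Q_f := ∅
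  for each x in R
      q := e
      for each letter a of x, from left to right
          if δ(q,a) is undefined then
              Q := Q ∪ {f(qa)};  δ(q,a) := f(qa)
          q := δ(q,a)
      Q_f := Q_f ∪ {q}
```

**Example 1.** For R = {a, abab} and k = 3, the windows are a, ab, aba and bab. They give the transitions (e,a,a), (a,b,ab), (ab,a,ba) and (ba,b,ab). The final states are a and ab, and the accepted language is {a} ∪ (ab)⁺.

**Theorem 4.1.** For every R ⊆ Σ\*, the automaton A_k(R) accepts l_k(R).

**Proof.** By (4.2), after reading u the automaton can read a if and only if f(u)a ∈ w(R). So it accepts x if and only if f(x) ∈ f(R) and every window of x lies in w(R). By (4.1), this is equivalent to

$$f(x)\in f(R),\qquad t(x)\subseteq t(R),\qquad i(x)\text{ is a prefix of a member of } i(R).$$

(When i(x) = e, the third condition follows from the first.)

These are the conditions defining l_k(R), except for the words "a prefix of", and those words can be deleted. Indeed, if i(x) is a proper prefix of a member of i(R), then |x| < k−1. For such an x, the equality f(x) = f(y) forces y = x. The first condition then gives x ∈ R, and so i(x) ∈ i(R). ■

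Theorems 3.1 and 4.1 prove statement 1.

## 5. IDENTIFICATION IN THE LIMIT FROM POSITIVE AND FROM COMPLETE DATA.

A positive presentation of L lists exactly the strings of L. A complete presentation lists all of Σ\*, marking each string as belonging to L or not. A learner **identifies L in the limit** if, on every presentation, its output is eventually one fixed automaton accepting L. Let R_j be the set of positive examples among the first j items.

For any language L and any k, the sets w(L) and f(L) are finite. Each of their members comes from some string of L, which is eventually presented. Thus

$$A_k(R_j)=A_k(L)\quad\text{for all sufficiently large } j.\tag{5.1}$$

By Theorems 3.1 and 4.1, this limit accepts every string of L, and it accepts nothing else if and only if L is a k-TLSS.

**Theorem 5.1.**

(a) The learner that outputs A_k(R_j) identifies every k-TLSS from a positive presentation.

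(b) The learner that outputs A_k(R_j), for the least k such that this automaton rejects all negative examples seen so far, identifies every LTLSS from a complete presentation.

**Proof.** Part (a) is (5.1) and the sentence following it.

For (b), let h be least such that L is an h-TLSS. The search for k always stops, because l_h(R_j) ⊆ L. For each k < h, choose a string x_k ∉ L accepted by A_k(L). From some time on, all these strings have been presented and the equality in (5.1) holds for every k ≤ h. From then on the output is A_h(L). ■

Since A_k(R) grows with R, a value of k that fails once fails forever. The learner in (b) can therefore keep its current k and raise it only upon a conflict with the stored examples. This proves statements 2 and 3.

## 6. SIZE OF THE AUTOMATON AND COST OF THE INFERENCE.

Operations on letters and pointers have unit cost, and logarithms are taken to be at least 1.

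**Theorem 6.1.** Let the strings of R have total length n ≥ 1, and let d = |w(R)|. Then A_k(R) has d ≤ n transitions and at most d+1 states. It can be built in time O(n + kd) over a fixed alphabet, and in time O((n + kd) log d) over an arbitrary ordered alphabet.

**Proof.** Each letter position in the sample gives one window, and each state other than e is the target of a transition. This gives the size bounds.

Keep the names of the states in a trie [2], that is, a tree in which a string is found or inserted by following its letters from the root. Give each state and each trie node a table of pointers indexed by letters. Reading a letter of the sample takes O(1) table operations. Creating a transition takes O(k) more, to find or insert f(qa), and happens d times.

Over a fixed alphabet the tables are arrays, with constant cost per operation. In general, use balanced search trees. Each has at most d keys, because every letter of the sample ends some window, so each operation costs O(log d). ■

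Now let R ⊆ l(I,F,P) and m = |P|. The analysis in [3, Section 6] concerns "non-trivial" languages, for which the strings of I have at most m distinct prefixes altogether. For these, (4.1) gives d ≤ 2m. The time is then O(kn log m), and the transition table, with states numbered, occupies O(m|Σ|) space. This proves statement 4.

Over a fixed alphabet the time is O(kn) without that assumption. The space bound does need an assumption of this kind: a^{k−1}a\* has m = 1, but every automaton for it has at least k states.

## 7. RELATED WORK.

The automaton, the functions i, f, t and the four statements are taken from García, Vidal and Oncina [3]. They prove correctness by two inclusions, following the run separately for long and short strings. For positive data they appeal to the learnability of finite classes. For complete data they also use the nesting l_{k+1}(R) ⊆ l_k(R), quoted from earlier work. Here (4.2) replaces the run calculations, (5.1) serves both kinds of presentation, and no nesting is needed.

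Linard, de la Higuera and Vaandrager [7] reprove minimality and identification from positive data through a Galois connection. They add a fourth list for short strings, subject to a compatibility condition. They then check three length cases in one direction and four inclusions in the other. Their argument does not construct the automaton. Theorem 3.1 expresses the same adjunction, but with (2.1) it is immediate, and short strings need attention only at the end of Theorem 4.1.

The closest arguments are those of Heinz [5] and of Heinz and Rogers [6]. Theorem 3.1 and the stabilization (5.1) are instances of Heinz's string extension learning, which accumulates the features of the examples. Learning by keeping the part of a fixed deterministic automaton that the sample uses is the approach of [6]. To obtain statement 1 from the first framework, one must still turn features into an automaton and verify it. To obtain it from the second, one must match the languages (2.1) with those of subautomata, in both directions. Theorem 4.1 compares only one triple with one automaton, namely those of the sample, so neither a general framework nor an equivalence between classes is required.

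The sliding-window view is classical [8], and choosing the least consistent k is a form of Gold's identification by enumeration [4]. A linear-time learner for fixed k was given by Yokomori and Kobayashi [9], and no priority is claimed for the running time.

## 8. CONCLUDING REMARKS.

The theorem of [3] follows from the description (4.1) of the windows, the identity (4.2), and the fact that there are finitely many windows. The simplification claimed here concerns the proof of the theorem as a whole, including the automaton, the short strings and the case of unknown k. It comes from removing steps and introduces no new learning principle. For minimality and positive-data convergence of the three lists alone, the argument is that of [5], and we do not claim to have shortened it.

## REFERENCES.

[1] Angluin, D. "Inductive inference of formal languages from positive data". Information and Control, 45, 1980, pp. 117-135.

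[2] Fredkin, E. "Trie memory". Communications of the ACM, 3, 1960, pp. 490-499.

[3] García, P., Vidal, E., and Oncina, J. "Learning locally testable languages in the strict sense". Proceedings of the Workshop on Algorithmic Learning Theory, 1990, pp. 325-338.

[4] Gold, E.M. "Language identification in the limit". Information and Control, 10, 1967, pp. 447-474.

[5] Heinz, J. "String extension learning". Proceedings of the 48th Annual Meeting of the Association for Computational Linguistics, 2010, pp. 897-906.

[6] Heinz, J., and Rogers, J. "Learning subregular classes of languages with factored deterministic automata". Proceedings of the 13th Meeting on the Mathematics of Language, 2013, pp. 64-71.

[7] Linard, A., de la Higuera, C., and Vaandrager, F. "Learning unions of k-testable languages". arXiv:1812.08269, 2018.

[8] McNaughton, R., and Papert, S. "Counter-Free Automata". MIT Press, 1971.

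[9] Yokomori, T., and Kobayashi, S. "Learning local languages and their application to DNA sequence analysis". IEEE Transactions on Pattern Analysis and Machine Intelligence, 20, 1998, pp. 1067-1079.
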